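\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A dichotomy for gradient flows of multimarket games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a smooth convex game in which each player influences every other, directly or indirectly. The game is played in finitely many markets at once, and each player links the markets through a private convex cost and a compact convex strategy set. We show that one explicit condition on the game decides the behavior of the gradient flow. If it holds, every trajectory approaches the set of Nash equilibria whenever the private costs are strongly convex. If it fails, every compactly supported smooth vector field, in any dimension, occurs exactly on an invariant manifold of the flow, up to a constant change of speed, for suitable markets, private costs and strategy sets. The condition is satisfied by weighted monotone games, by weighted potential games, and by some games of neither type. We also prove that Ces\`aro means converge to Nash equilibria for all choices of markets, private costs and strategy sets if and only if the game is weighted monotone. This is a converse to an approximation theorem of Awi, Hynd and Mawi.
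\end{abstract}

\section{Introduction}
Suppose $N\ge 2$ players choose $x_1,\dots,x_N\in\R^d$ and player $j$ pays $f_j(x)$, where $x=(x_1,\dots,x_N)$. Throughout this paper, each $f_j:(\R^d)^N\to\R$ is smooth and is convex in $x_j$, and
$$
F_j:=\nabla_{x_j}f_j,\qquad F:=(F_1,\dots,F_N).
$$
A {\it Nash equilibrium} is a point at which no player can pay less by changing only their own strategy. A natural way to search for one is to follow the gradient flow $\dot u_j=-F_j(u)$, projected onto the strategy sets if there are constraints.

Two classical hypotheses make this search succeed. The game is {\it weighted monotone} if there are $\alpha_1,\dots,\alpha_N>0$ such that
\begin{equation}\label{mono}
\sum_{j=1}^N\alpha_j(F_j(x)-F_j(y))\cdot(x_j-y_j)\ge0\quad\text{for all }x,y.
\end{equation}
Awi, Hynd and Mawi \cite{AHM} showed, for equal weights, that the Ces\`aro mean $\frac1t\int_0^tu(s)ds$ then converges to a Nash equilibrium on compact convex strategy sets. The game is a {\it weighted potential game} if $(\beta_1F_1,\dots,\beta_NF_N)$ is a gradient for some $\beta_1,\dots,\beta_N>0$. In that case the potential decreases along the flow, and $u(t)$ approaches the set of equilibria.

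We ask whether these hypotheses are necessary. An individual flow may converge by accident, so the question should be posed for the class of problems that such a hypothesis covers. Both hypotheses persist when the game is played in several markets at once and each player has a private convex cost or constraint tying the markets together. This is the structure of multimarket oligopoly \cite{BGK}. It is also the structure of the model problem
$$
\int_\Omega f_j(v)\,dx+\int_\Omega\frac12|\nabla v_j|^2dx
$$
in \cite{AHM}, where the markets are the points of $\Omega$ and the private cost is the Dirichlet energy. We will determine which connected games have convergent flows for every finite number of markets and all strongly convex private costs. For all other connected games, the flows turn out to be arbitrary.

\subsection{Two examples}
Let $A$ and $B$ be nonzero $d\times d$ matrices, and set
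\begin{equation}\label{ex1}
f_1(x)=x_1\cdot Ax_2,\qquad f_2(x)=x_1\cdot Bx_2.
\end{equation}
If $B$ is a negative multiple of $A$, the game is weighted monotone. If $B$ is a positive multiple of $A$, it is a weighted potential game. We will see that in every other case, however close $B$ is to $\pm A$, suitable markets and private costs produce any prescribed dynamics on an attracting invariant manifold.

Next take $d=1$, $N=3$, $\mu\ge0$ and
\begin{equation}\label{ex2}
f_1(x)=f_2(x)=(x_1+x_2)x_3-x_1x_2,\qquad f_3(x)=\frac{\mu}{2}x_3^2-(x_1+x_2)x_3.
\end{equation}
This game is never weighted monotone and never a weighted potential game. Nevertheless, for $\mu\ge1$ all trajectories approach the set of equilibria, whatever the number of markets and the strongly convex private costs. For each $\mu<1$, arbitrary dynamics occur.

\subsection{The general setting}
We call the game {\it connected} if for each nonempty proper subset $J$ of the players there are $j\in J$ and $i\notin J$ with $D_{x_i}F_j\not\equiv0$.

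An {\it extension} of the game consists of a number $m$ of markets, compact convex sets $X_j\subset\R^{md}$ with nonempty interior, and functions $g_j$ which are convex on a neighborhood of $X_j$. Player $j$ chooses $x_j=(x_j^1,\dots,x_j^m)\in X_j$ and pays
$$
\sum_{\nu=1}^mf_j(x_1^\nu,\dots,x_N^\nu)+g_j(x_j).
$$
We continue to write $f_j(x)$ for the sum over the markets and $F_j(x)$ for its gradient in $x_j$. The gradient flow on $X=X_1\times\dots\times X_N$ is
\begin{equation}\label{flow}
\dot u_j+F_j(u)+\partial g_j(u_j)+\mathcal N_{X_j}(u_j)\ni0\qquad(j=1,\dots,N),
\end{equation}
where $\mathcal N_{X_j}$ is the normal cone. The operator here is a Lipschitz perturbation of a maximal monotone one, so there is a unique locally Lipschitz solution on $[0,\infty)$ for each $u(0)\in X$ \cite[Chapter III]{Brezis}. The rest points are exactly the Nash equilibria.

An extension is {\it strongly convex} if each $g_j-\frac\theta2|\cdot|^2$ is convex for some $\theta>0$. It is {\it regular} if, in addition, each $g_j$ is smooth and each $X_j$ is a ball. It is {\it linear} if each $g_j$ is linear.

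Let $\mathbb B$ be the open unit ball of $\R^k$ and $V\in C_c^\infty(\mathbb B;\R^k)$. An extension {\it realizes} $V$ if there are $\lambda>0$ and a smooth embedding $U:\mathbb B\to X$ such that
\begin{equation}\label{realized}
u(t)=U(z(\lambda t))\ \text{ solves \eqref{flow} whenever }\ \dot z=V(z).
\end{equation}
The realization is {\it attracting} if each solution of \eqref{flow} starting in some neighborhood of $U(\mathbb B)$ approaches a solution of the form \eqref{realized} exponentially fast.

Finally, define the linear space
$$
P:=\{\beta\in\R^N:(\beta_1F_1,\dots,\beta_NF_N)\text{ is a gradient}\}.
$$
Its elements may have entries of both signs. We say that the game satisfies the {\it mixed condition} if there are $\alpha\in[0,\infty)^N$ and $\beta\in P$, not both zero, such that
\begin{equation}\label{mixed}
\sum_{j=1}^N\Big(\alpha_j(F_j(x)-F_j(y))\cdot(x_j-y_j)+\beta_j|x_j-y_j|^2\Big)\ge0
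\end{equation}
for all $x,y\in(\R^d)^N$. Weighted monotone games satisfy it with $\beta=0$, and weighted potential games with $\alpha=0$. Our main result is the following dichotomy.

\begin{thm}\label{main}
Assume the game is connected.
\begin{enumerate}[$(i)$]
\item Suppose the mixed condition holds. Then in every strongly convex extension, every solution of \eqref{flow} satisfies $\int_0^\infty|\dot u|^2dt<\infty$, and its distance to the set of Nash equilibria tends to zero.

\item Suppose the mixed condition fails. Then for every $k\ge1$, every $V\in C_c^\infty(\mathbb B;\R^k)$ is realized by a regular extension, and also by a linear extension. If $P=\{0\}$, the regular realization can be chosen attracting.
\end{enumerate}
\end{thm}

In particular, the mixed condition is necessary and sufficient for the conclusion of $(i)$. A single nonconstant periodic solution in one strongly convex extension forces invariant tori and chaotic sets to appear in others. For Ces\`aro means the answer is different, and it is exactly the hypothesis of \cite{AHM} up to weights.

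\begin{thm}\label{cesaro}
Assume the game is connected.
\begin{enumerate}[$(i)$]
\item If it is weighted monotone, then in every extension the Ces\`aro mean of every solution converges to a Nash equilibrium.

\item Otherwise there are a regular extension and a linear extension, each having a solution whose Ces\`aro mean converges to a point that is not a Nash equilibrium. If also $P=\{0\}$, there is a regular extension in which this happens for a nonempty open set of initial conditions.
\end{enumerate}
\end{thm}

Both theorems concern the family of all extensions, and they do not classify the flow of a game in a single market. Strong convexity cannot be omitted from Theorem \ref{main}$(i)$, as the rotation generated by $f_1=-f_2=x_1x_2$ shows. When $P\ne\{0\}$, we do not claim that the realizations in Theorem \ref{main}$(ii)$ attract.

Gradient flows for games and the weights in \eqref{mono} go back to Rosen \cite{Rosen}; see also Fl\aa m \cite{Flam}. Weighted potential games are due to Monderer and Shapley \cite{MS}. More recent sufficient conditions for convergence are based on contraction \cite{GDB,Sharma}, and failures of convergence are studied in \cite{HM,MRS}. The Lyapunov function behind Theorem \ref{main}$(i)$ is of the type introduced by Brayton and Moser for electrical networks \cite{BM} and used for descent--ascent dynamics in \cite{SRLH}. Our main contribution is the converse, which to our knowledge is new.

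Arbitrary dynamics were found in competitive systems by Smale \cite{Smale}, and in the replicator dynamics, up to approximation, by Andrade, Frongillo and Piliouras \cite{AFP}. In those works the interaction is designed to fit the target dynamics. Here it is prescribed, and only terms that involve a single player may be designed. The idea of realizing flows by means of Nash's isometric embedding theorem is taken from Tao \cite{Tao}. Lemma \ref{alternative} is a variant of a theorem of the alternative of Barker, Berman and Plemmons \cite{BBP}. Copies of a system have also been used to show that a stability test in control theory is exact \cite{KS}.

We prove the two parts of Theorem \ref{main} in sections \ref{ConvSect} and \ref{RealSect}. In section \ref{AppSect} we prove Theorem \ref{cesaro}, return to the examples, and identify two situations in which only the classical hypotheses remain. The appendix contains the linear algebra needed for attraction.

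\section{Convergence theorem}\label{ConvSect}

\subsection{Weights and directions}
By differentiation and integration along segments, \eqref{mixed} is equivalent to
\begin{equation}\label{mixedD}
\sum_{j=1}^N\Big(\alpha_j\,\xi_j\cdot(DF(x)\xi)_j+\beta_j|\xi_j|^2\Big)\ge0\quad\text{for all }x,\xi.
\end{equation}
Both inequalities pass to any number of markets by summation.

\begin{lem}\label{weights}
Assume the game is connected.
\begin{enumerate}[$(i)$]
\item A nonzero $\beta\in P$ has no zero entry. In particular, $\dim P\le1$.
\item If $(\alpha,\beta)$ is as in the mixed condition, then for each $j$ either $\alpha_j>0$ or $\beta_j>0$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\beta\in P$ we have $\beta_jD_{x_i}F_j=\beta_i(D_{x_j}F_i)^T$. Thus $D_{x_i}F_j\equiv0$ whenever $\beta_j\neq0$ and $\beta_i=0$, and connectedness gives $(i)$.

If $\alpha_j=0$, choosing $\xi$ supported in the $j$th entry in \eqref{mixedD} gives $\beta_j\ge0$. This proves $(ii)$ when $\beta\ne0$. If $\beta=0$ and $\alpha_i=0$, the nonnegative expression in \eqref{mixedD} is affine in $\xi_i$, and hence independent of $\xi_i$. Then $D_{x_i}F_j\equiv0$ whenever $\alpha_j>0$. By connectedness, all $\alpha_j$ are positive.
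\end{proof}

A {\it direction} is a pair $\bar x,r\in(\R^{md})^N$, for some $m$. We associate with it the numbers
\begin{equation}\label{Rqn}
R_{ji}:=r_j\cdot D_{x_i}F_j(\bar x)r_i,\qquad q_j:=\sum_{i=1}^NR_{ji},\qquad n_j:=|r_j|^2.
\end{equation}
The direction is {\it negative} if $q_j<0$ for every $j$. In that case every $n_j$ is positive.

\begin{lem}\label{alternative}
The mixed condition fails if and only if there is a negative direction with $n\perp P$. A connected game which is not weighted monotone has a negative direction.
\end{lem}
\begin{proof}
The set $\mathcal C\subset\R^{2N}$ of all pairs $(q,n)$ is a convex cone, since we may scale $r$ and place two directions in disjoint sets of markets. Let $Q$ be a subspace of $\R^N$. If $\mathcal C$ does not meet $(-\infty,0)^N\times Q^\perp$, some $(\alpha,\beta)\neq0$ is nonnegative on the first set and nonpositive on the second. Then $\alpha\in[0,\infty)^N$, $\beta\in Q$, and \eqref{mixedD} holds. The choice $Q=P$ gives one implication in the first assertion. The choice $Q=\{0\}$, with Lemma \ref{weights}, gives the second assertion.

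Conversely, suppose there is a negative direction with $n\perp P$, and that \eqref{mixedD} holds with $\alpha\in[0,\infty)^N$ and $\beta\in P$. Then $\alpha\cdot q\ge0$, so $\alpha=0$. Now \eqref{mixedD} says that all $\beta_j\ge0$, and $\beta\cdot n=0$ forces $\beta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}$(i)$}
Let $u$ solve \eqref{flow}, and put $p_j:=-\dot u_j-F_j(u)$. For almost every $t$, the locally Lipschitz function $s\mapsto g_j(u_j(s))-p_j(t)\cdot u_j(s)$ is differentiable at $s=t$ and has a minimum there. Hence $\frac{d}{dt}g_j(u_j)=p_j\cdot\dot u_j$. Choose $\Phi$ with $\nabla_{x_j}\Phi=\beta_jF_j$ and set
$$
E(t):=\Phi(u(t))+\sum_{j=1}^N\beta_jg_j(u_j(t)).
$$
This function is bounded because $X$ is compact, and
\begin{equation}\label{energy}
\int_0^T\sum_{j=1}^N\beta_j|\dot u_j|^2dt=E(0)-E(T).
\end{equation}

For $0<h<1$, let $w(t):=(u(t+h)-u(t))/h$. The strong monotonicity of $\partial g_j+\mathcal N_{X_j}$ gives
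$$
\frac12\frac{d}{dt}|w_j|^2\le-\frac{F_j(u(t+h))-F_j(u(t))}{h}\cdot w_j-\theta|w_j|^2.
$$
We multiply by $\alpha_j$, sum, and use \eqref{mixed} to find
$$
\frac12\frac{d}{dt}\sum_{j=1}^N\alpha_j|w_j|^2+\theta\sum_{j=1}^N\alpha_j|w_j|^2\le\sum_{j=1}^N\beta_j|w_j|^2.
$$
Now integrate over $[0,T]$ and send $h\to0$. As $w(0)$ is bounded independently of $h$, dominated convergence and \eqref{energy} yield
$$
\theta\int_0^T\sum_{j=1}^N\alpha_j|\dot u_j|^2dt\le C+E(0)-E(T)
$$
with $C$ independent of $T$. So $\dot u_j\in L^2(0,\infty)$ whenever $\alpha_j>0$. The remaining players have $\beta_j>0$ by Lemma \ref{weights}, and \eqref{energy} shows that their velocities are square integrable too.

Suppose $t_l\to\infty$ and $u(t_l)\to x$. There are $s_l\in[t_l,t_l+1]$ at which \eqref{flow} holds and $\dot u(s_l)\to0$. Moreover $u(s_l)\to x$, by the Cauchy--Schwarz inequality. Since $\partial g_j+\mathcal N_{X_j}$ has closed graph, $x$ is a Nash equilibrium. The assertion follows from the compactness of $X$. \qed

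\section{Realization theorem}\label{RealSect}
Once $U$ and $\lambda$ are chosen, \eqref{realized} prescribes the gradient of $g_j$ along $U_j(\mathbb B)$. We must arrange that the prescribed vectors are the gradients of a function, and that this function is convex. The condition $n\perp P$ will give the first property, and the inequalities $q_j<0$ will give the second.

\subsection{Metrics and differential forms}
For a smooth map $U$ from a ball into $(\R^{md})^N$, define the symmetric tensors and one-forms
$$
\gamma_j[U]:=|dU_j|^2,\qquad\omega_j[U]:=F_j(U)\cdot dU_j.
$$
To {\it append} one map to another is to place them in disjoint sets of markets. Both $\gamma_j$ and $\omega_j$ are additive under this operation.

A {\it solo map} for player $j$ is a map with $U_i\equiv0$ for $i\neq j$. It satisfies $\omega_j[U]=d(f_j\circ U)$, while $\omega_i[U]$ and $\gamma_i[U]$ vanish for $i\ne j$. Appending a solo map therefore changes only the metric $\gamma_j$ and leaves all the two-forms $d\omega_i$ unchanged. By the following theorem \cite{Nash}, the change in $\gamma_j$ can be any Riemannian metric.

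\begin{theorem}[Nash's Embedding Theorem]
Every smooth Riemannian metric on a closed ball in $\R^k$ equals $|dW|^2$ for a smooth map $W$ into a Euclidean space whose dimension depends only on $k$.
\end{theorem}

\begin{lem}\label{surface}
Suppose $n\in(0,\infty)^N$ and $n\perp P$. There are $c>0$ and a smooth map $\Sigma(a,b)$, defined near $0\in\R^2$, such that for every $j$
$$
d\omega_j[\Sigma]=n_j\,da\wedge db,\qquad\gamma_j[\Sigma]=c\,n_j(da^2+db^2).
$$
\end{lem}
\begin{proof}
Consider the two-forms $\Omega_j:=d(F_j\cdot dx_j)$ on $(\R^d)^N$, and write $\Omega=(\Omega_1,\dots,\Omega_N)$. By the Poincar\'e lemma, $\beta\in P$ if and only if $\sum_j\beta_j\Omega_j=0$. Consequently, the vectors $\Omega(x)(\xi,\eta)\in\R^N$ span $P^\perp$. Choose a basis $\Omega(x^\nu)(\xi^\nu,\eta^\nu)$, $\nu=1,\dots,m$, of this space, and define
$$
H(a,s):=\sum_{\nu=1}^m\int_0^{s_\nu}\Omega(x^\nu+a\xi^\nu+\tau\eta^\nu)(\xi^\nu,\eta^\nu)\,d\tau\in P^\perp
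$$
for $a\in\R$ and $s\in\R^m$. By the implicit function theorem, there is a smooth $s(a,b)$ near the origin with $H(a,s(a,b))=bn$. In market $\nu$, set
$$
\Sigma^\nu(a,b):=x^\nu+a\xi^\nu+s_\nu(a,b)\eta^\nu.
$$
Differentiating $H=bn$ with respect to $b$ gives
$$
d\omega_j[\Sigma]=\sum_{\nu=1}^m\Omega_j(\Sigma^\nu)(\xi^\nu,\eta^\nu)\,\partial_bs_\nu\;da\wedge db=n_j\,da\wedge db.
$$
For large $c$, each $cn_j(da^2+db^2)-\gamma_j[\Sigma]$ is a Riemannian metric on a small closed disc. We finish by appending solo maps which induce these metrics.
\end{proof}

\subsection{Proof of Theorem \ref{main}$(ii)$}
For a negative direction, the $N\times N$ matrix
\begin{equation}\label{Lmatrix}
L:=\diag(n)^{-1}\big(R-\diag(q)\big)
\end{equation}
annihilates $(1,\dots,1)$. We call the direction {\it stable} if $0$ is an algebraically simple eigenvalue of $L$ and all other eigenvalues have positive real part. Proposition \ref{stable} in the appendix shows that a connected game with a negative direction has a stable one. When $P=\{0\}$, the requirement $n\perp P$ is automatic. In view of Lemma \ref{alternative}, Theorem \ref{main}$(ii)$ is thus a consequence of the next statement.

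\begin{prop}\label{realize}
Let $(\bar x,r)$ be a negative direction and $V\in C_c^\infty(\mathbb B;\R^k)$. Assume that $n\perp P$ or that $V$ is a gradient. Then $V$ is realized by a regular extension and by a linear extension. If the direction is stable, the regular realization can be chosen attracting.
\end{prop}
\begin{proof}
Replacing $V$ by $\delta V(\cdot/\delta)$, we may assume that $V$ is supported in $\delta\mathbb B$ and realize it on that ball. The number $\delta\in(0,1)$ will be chosen below, independently of $V$.

\medskip
{\it Step 1. The embedding.} For $z\in\overline{\mathbb B}$, start with the affine map
\begin{equation}\label{affine}
z\mapsto(\bar x+z_1r,\dots,\bar x+z_kr),
\end{equation}
which uses $k$ blocks of markets. Its metrics are $n_j|dz|^2$. Its one-forms $\sum_lF_j(\bar x+z_lr)\cdot r_j\,dz_l$ are closed. Let $\eps>0$ be small. If $V$ is a gradient, let $U$ be this map and put $\kappa=1$.

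Otherwise take $\Sigma$ and $c$ from Lemma \ref{surface}, fix $C>\sup|DV|^2$, and choose solo maps $W^j$ with
$$
\gamma_j[W^j]=cn_j\big(C|dz|^2-|dV|^2\big).
$$
Let $U$ be obtained by appending to \eqref{affine} the maps $\Sigma(\eps z_l,\eps V_l(z))$ for $l=1,\dots,k$ and the maps $\eps W^j(z)$ for $j=1,\dots,N$. Put $\kappa=1+\eps^2c(1+C)$.

In both cases we also append idle markets, in which $U\equiv0$, for use in Step 4. With $V^\flat:=\sum_lV_l\,dz_l$, the construction gives
\begin{equation}\label{identities}
\gamma_j[U]=\kappa n_j|dz|^2,\qquad d\omega_j[U]=-\eps^2n_j\,dV^\flat.
\end{equation}
Set $\lambda:=\eps^2/\kappa$ and
$$
p_j(z):=-F_j(U(z))-\lambda DU_j(z)V(z).
$$
The first identity in \eqref{identities} implies
\begin{equation}\label{closed}
p_j\cdot dU_j=-\omega_j[U]-\eps^2n_jV^\flat,
\end{equation}
and this form is closed by the second. It therefore equals $d\phi_j$ for a smooth $\phi_j$ with $\phi_j(0)=0$.

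\medskip
{\it Step 2. The private costs.} Write $x_j^{(l)}$ for the part of $x_j$ in the $l$th block of \eqref{affine}. The affine map $\ell_j$ with components $r_j\cdot(x_j^{(l)}-\bar x_j)/n_j$ satisfies $\ell_j(U_j(z))=z$. In particular, each $U_j$ is an embedding. For $\Lambda>0$, define
\begin{equation}\label{gdef}
g_j(x_j):=\phi_j(z)+p_j(z)\cdot(x_j-U_j(z))+\frac\Lambda2|x_j-U_j(z)|^2,\qquad z=\ell_j(x_j).
\end{equation}
Since $d\phi_j=p_j\cdot dU_j$, we have $\nabla g_j(U_j(z))=p_j(z)$. That is,
\begin{equation}\label{invariance}
\lambda DU_j(z)V(z)+F_j(U(z))+\nabla g_j(U_j(z))=0.
\end{equation}

All of these formulas depend smoothly on $\eps$, including at $\eps=0$. Denote the objects at $\eps=0$ by $U^0,\phi_j^0,g_j^0$. They do not depend on $V$, and $U^0$ is \eqref{affine} with constant maps appended. Let $x^*:=U^0(0)$, let $T_j$ be the range of $DU_j^0$, and let $\Pi_j$ be the orthogonal projection onto $T_j^\perp$. As $U_j^0\circ\ell_j$ is the orthogonal projection onto $x_j^*+T_j$,
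$$
D^2g_j^0(x_j^*)=S_j+\Lambda\Pi_j
$$
with $S_j$ independent of $\Lambda$. Moreover $g_j^0\circ U_j^0=\phi_j^0$, and \eqref{closed} gives
\begin{equation}\label{hessian}
D^2\phi_j^0(0)=-q_jI.
\end{equation}
So $S_j$ is positive definite on $T_j$, and $D^2g_j^0(x_j^*)$ is positive definite for large $\Lambda$.

Fix such a $\Lambda$. Choose closed balls $X_j$ centered at $x_j^*$ on which $D^2g_j^0$ is positive definite and $|\ell_j|<1$. Then choose $\delta$ so that $U^0(\delta\overline{\mathbb B})$ lies in the interior of $X$. For small $\eps$, these properties also hold for $g_j$ and $U$. By \eqref{invariance}, we have a regular extension which realizes $V$.

\medskip
{\it Step 3. Attraction.} Assume the direction is stable. At $\eps=0$, the linearization of \eqref{flow} at $x^*$ is $\dot\xi=-K\xi$, where
$$
K=DF(x^*)+\diag(S_1+\Lambda\Pi_1,\dots,S_N+\Lambda\Pi_N).
$$
By \eqref{Rqn} and \eqref{hessian}, the compression of $K$ to $T_1\times\dots\times T_N$ is similar to the direct sum of $k$ copies of $L$. Taking a Schur complement, we see that as $\Lambda\to\infty$, $Nk$ eigenvalues of $K$ converge to those of this compression. The others are asymptotic to $\Lambda$. By \eqref{invariance}, $K$ vanishes on the $k$-dimensional range of $DU^0$. So if $\Lambda$ was chosen large enough, this range has a $K$-invariant complement $Y$ on which all eigenvalues of $K$ have positive real part. Give $Y$ an inner product for which $\langle Ky,y\rangle\ge2\sigma|y|^2$ with $\sigma>0$.

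We use the coordinates $x=U(z)+y$, $y\in Y$, on the set $\{|z|\le\delta,\ |y|\le\delta\}$. They converge smoothly to affine coordinates as $\eps\to0$. In these coordinates the velocity field equals $(\lambda V(z),0)$ when $y=0$. At $\eps=0$, its derivative in $y$ at the origin is $(0,-K)$. Choosing $\delta$ and then $\eps$ small, we can ensure that this set lies in the interior of $X$ and that
\begin{equation}\label{normal}
|\dot z-\lambda V(z)|\le\sigma|y|,\qquad|\dot y+Ky|\le\sigma|y|
\end{equation}
there. We may also assume that $\lambda V$ has Lipschitz constant at most $\sigma/3$. Its flow $\varphi_t$ preserves $\delta\mathbb B$.

As long as a solution remains in this set, $|y(t)|\le e^{-\sigma t}|y(0)|$, and $\zeta(t):=\varphi_{-t}(z(t))$ satisfies
$$
|\dot\zeta(t)|\le\sigma e^{-2\sigma t/3}|y(0)|.
$$
If $|z(0)|+2|y(0)|<\delta$, the solution therefore remains there for all time. Furthermore $\zeta(t)$ converges to some $\zeta_\infty\in\delta\mathbb B$, and
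\begin{equation}\label{phase}
|z(t)-\varphi_t(\zeta_\infty)|\le\tfrac32e^{-\sigma t/3}|y(0)|\qquad(t\ge0).
\end{equation}
Thus the realization is attracting.

\medskip
{\it Step 4. Linear private costs.} Keep $\eps$ fixed. We will use the idle markets to make $g_j$ agree with an affine function on $U_j(\delta\mathbb B)$. Fix a unit vector $e\in\R^d$. For $v\in\R^2$, let $\hat f_j(v)$ be the cost to player $j$ of playing $v_1e$ and $v_2e$ in two markets where the others play $0$. For small $\tau>0$ and $\iota\in\{0,1\}$, let $v^\iota(s)$ be the unit speed plane curve which starts at $0$, has increasing second component, and satisfies
$$
\frac{d}{ds}\Big(2v_1^\iota(s)+\hat f_j(\tau v^\iota(s))\Big)=\iota.
$$
This is a smooth ordinary differential equation for $v^\iota$. Its solution converges to a straight line as $\tau\to0$, smoothly on bounded intervals.

By Nash's theorem, there are a constant $C'$ and functions $\psi_{j1},\psi_{j2},\dots$, whose number depends only on $k$, such that for every $j$
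$$
d\phi_j^2+\sum_\nu d\psi_{j\nu}^2=C'n_j|dz|^2.
$$
In idle markets, place the solo map $Z^j$ whose coordinates along $e$ are
$$
\big(\tau v^1(\phi_j),\ \tau v^0(\psi_{j1}),\ \tau v^0(\psi_{j2}),\dots\big).
$$
Let $h_j$ equal $2e/\tau$ in the first market of each of these pairs and $0$ in all other markets. Then
$$
\gamma_j[Z^j]=\tau^2C'n_j|dz|^2,\qquad f_j(Z^j)+h_j\cdot Z^j_j=\phi_j+\text{const}.
$$
The modified map $\tilde U$ satisfies \eqref{identities} with $\kappa+\tau^2C'$ in place of $\kappa$. Define $\tilde\lambda,\tilde\phi_j,\tilde g_j$ from it as before. For small $\tau$, $\tilde g_j$ is strictly convex on $X_j$ and $\tilde U(\delta\overline{\mathbb B})$ is interior to $X$. By \eqref{closed}, up to additive constants,
$$
\tilde g_j\circ\tilde U_j=\tilde\phi_j=\phi_j-f_j(Z^j)=h_j\cdot\tilde U_j.
$$
So $\tilde g_j(x_j)-h_j\cdot x_j$ takes a constant value $c_j$ on $\tilde U_j(\delta\mathbb B)$. The set
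$$
\tilde X_j:=\{x_j\in X_j:\tilde g_j(x_j)-h_j\cdot x_j\le c_j\}
$$
is compact and convex, and it has nonempty interior by strict convexity. At $\tilde U_j(z)$, the vector $\nabla\tilde g_j-h_j$ belongs to its normal cone. Hence \eqref{invariance} shows that the extension with strategy sets $\tilde X_j$ and private costs $h_j\cdot x_j$ realizes $V$.
\end{proof}

\begin{rem}\label{interior}
In Step 4, the average of $\tilde U$ over any circle in $\delta\mathbb B$ is an interior point of $\tilde X_1\times\dots\times\tilde X_N$, by Jensen's inequality and strict convexity. For small $\tau$ we have $|h_j|>\max_X|F_j|$, so no interior point is a Nash equilibrium.
\end{rem}

\section{Ces\`aro means and applications}\label{AppSect}

\subsection{Proof of Theorem \ref{cesaro}}
We need a gradient flow with a slowly spiraling trajectory. The following is a variant of the classical nonconvergent examples \cite{PdM,AMA}, with the speed adjusted so that the trajectory equidistributes.

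\begin{lem}\label{spiral}
There are $\psi\in C_c^\infty(\R^2)$ with $\nabla\psi(0)\ne0$ and a bounded solution of $\dot z=-\nabla\psi(z)$ such that, for every continuous $G$, the mean $\frac1t\int_0^tG(z(s))ds$ converges to the average of $G$ over the unit circle.
\end{lem}
\begin{proof}
Write $z=e^{\rho+i\vartheta}$. For $0<\rho<1$, set
$$
\psi=a(\rho)+b(\rho)\sin(\vartheta-\Theta(\rho)),\qquad a=e^{-1/\rho},\quad\Theta=\rho^{-2},\quad b=\frac{\Theta'a'}{1+\Theta'^2}.
$$
This function vanishes to infinite order at the unit circle. Cut it off near $\rho=1$, and extend it to the unit disc by a smooth function with compact support in the open disc and nonzero gradient at $0$.

The flow is $(\dot\rho,\dot\vartheta)=-e^{-2\rho}(\psi_\rho,\psi_\vartheta)$. On the spiral $\vartheta=\Theta(\rho)$, $0<\rho\le\frac12$, we have $\psi_\vartheta=b=\Theta'\psi_\rho$. So a solution starting on the spiral follows it inward, with $\vartheta\to\infty$ and
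$$
\frac{dt}{d\vartheta}=(1+o(1))w(\vartheta),\qquad w(\vartheta):=2\sqrt\vartheta\,e^{\sqrt\vartheta}.
$$
Since $w$ is increasing and $w'/w\to0$, integration by parts gives
$$
\left|\int_{\vartheta_0}^{\vartheta}e^{ils}w(s)ds\right|\le2w(\vartheta)=o\left(\int_{\vartheta_0}^\vartheta w(s)ds\right)
$$
for each integer $l\neq0$. As $\rho\to0$, the assertion follows from the density of trigonometric polynomials.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cesaro}]
Part $(i)$ is the argument of \cite{AHM} in a weighted norm. Under \eqref{mono}, the operator in \eqref{flow} is maximal monotone for the inner product $\sum_j\alpha_jx_j\cdot y_j$. It has a zero because its domain is bounded. By the theorem of Baillon and Br\'ezis \cite{BB}, the Ces\`aro means of the flow of such an operator converge to one of its zeros.

For $(ii)$, Lemma \ref{alternative} provides a negative direction. Apply Proposition \ref{realize} to the field $-\nabla\psi$ of Lemma \ref{spiral}, dilated so that it is supported in $\mathbb B$. In both realizations, the Ces\`aro mean of the spiraling solution converges to the average of the embedding over a circle centered at $0$. In the regular realization $U$ is affine, so this average is $U(0)$. It is not a rest point because $V(0)\ne0$. In the linear realization, the average is not a Nash equilibrium by Remark \ref{interior}.

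Now suppose $P=\{0\}$, and use a stable direction. Choose a planar field $V$ with $V(0)\neq0$ which, near a circle centered at $0$, rotates at unit angular speed and contracts radially toward the circle. By \eqref{phase}, all solutions starting near the image of this circle have Ces\`aro means converging to the average $\bar u$ of $U$ over it. As $\eps\to0$ we have $\bar u\to x^*$, so the coordinates $(z,y)$ of $\bar u$ tend to $0$. By \eqref{normal}, a rest point must have $y=0$ and $V(z)=0$. Hence $\bar u$ is not a Nash equilibrium for small $\eps$.
\end{proof}

\subsection{Games with linear costs}
The expected costs of mixed strategies are linear in each player's own variable. For such games the mixed condition reduces to the two classical cases.

\begin{cor}\label{linear}
Assume the game is connected and each $f_j$ is affine in $x_j$. Then either it is weighted monotone, or it is a weighted potential game, or every $V\in C_c^\infty(\mathbb B;\R^k)$ is realized by a linear extension.
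\end{cor}
\begin{proof}
Suppose the mixed condition holds. Since $D_{x_j}F_j=0$, choosing $\xi$ supported in the $j$th entry in \eqref{mixedD} gives $\beta_j\ge0$. By Lemma \ref{weights}, either all $\beta_j>0$, or $\beta=0$ and all $\alpha_j>0$. If the mixed condition fails, apply Theorem \ref{main}$(ii)$.
\end{proof}

The costs in a linear extension of such a game are again affine in each player's own variable. For the game \eqref{ex1}, $\beta\in P$ means $\beta_1A=\beta_2B$, and \eqref{mono} means $\alpha_1A+\alpha_2B=0$. If $A$ and $B$ are linearly independent, then $P=\{0\}$ and the mixed condition fails. This proves the claim made in the introduction.

\subsection{Unequal speeds}
For the game \eqref{ex2}, $P$ is spanned by $\beta=(1,1,-1)$, with potential $f_1-\frac\mu2x_3^2$. So it is not a weighted potential game, and the choice $x-y=(1,1,0)$ rules out \eqref{mono}. With $\alpha=(1,1,1)$, the left side of \eqref{mixedD} is
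$$
(\xi_1-\xi_2)^2+(\mu-1)\xi_3^2.
$$
The mixed condition therefore holds for $\mu\ge1$. If $\mu<s<1$, take $r=(1,1,s)$ in one market and $r=(0,0,\sqrt{2-s^2})$ in another. Then
$$
q=(s-1,\ s-1,\ 2\mu-2s),\qquad n=(1,1,2)\perp P,
$$
and the mixed condition fails by Lemma \ref{alternative}.

Convergence in this example depends on the relative speeds of the players. Replacing $f_j$ by $c_jf_j$ with $c_j>0$ leaves the Nash equilibria unchanged and multiplies the speed of player $j$ by $c_j$. Only the classical hypotheses survive all such changes.

\begin{cor}
For a connected game, $c_1f_1,\dots,c_Nf_N$ satisfy the mixed condition for all $c_1,\dots,c_N>0$ if and only if the game is weighted monotone or a weighted potential game.
\end{cor}
\begin{proof}
Both classes are preserved by these changes. Suppose the game belongs to neither. It then has a negative direction, which remains negative for every choice of $c$. If $P=\{0\}$, the mixed condition fails by Lemma \ref{alternative}. Otherwise $P$ is spanned by a vector $\beta$ with entries of both signs, and the corresponding space for the rescaled game is spanned by $(\beta_j/c_j)_j$. Choose $c$ with $\sum_j\beta_jn_j/c_j=0$ and apply Lemma \ref{alternative} again.
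\end{proof}

\appendix
\section{Stable directions}
Here we prove the statement that was used to obtain attracting realizations.

\begin{prop}\label{stable}
A connected game with a negative direction has a stable negative direction.
\end{prop}
\begin{proof}
We first construct a direction which is supported on a set $J$ of players, and which is negative and stable when \eqref{Rqn} and \eqref{Lmatrix} are restricted to $J$. We then add the other players one at a time.

\medskip
{\it Step 1.} Let $r^0$ be a negative direction, with matrix $R^0$. A positive semidefinite matrix $G$ can be written as $\sum_\nu c^\nu(c^\nu)^T$. Placing the vectors $(c_j^\nu r_j^0)_j$ in disjoint blocks of markets gives a direction with
\begin{equation}\label{schur}
R_{ji}=R^0_{ji}G_{ji},\qquad n_j=|r_j^0|^2G_{jj}.
\end{equation}
Let $J$ be a minimal nonempty set of players for which some positive semidefinite matrix $G$, indexed by $J$, satisfies $\sum_{i\in J}R_{ji}^0G_{ji}<0$ for all $j\in J$. Such a set exists, since the full set of players works with $G_{ji}\equiv1$. As $f_j$ is convex in $x_j$, we have $R^0_{jj}\ge0$ and so $|J|\ge2$. Choose $s>0$ so small that the linear functions
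$$
\chi_j(G):=\sum_{i\in J}R_{ji}^0G_{ji}+sG_{jj}\qquad(j\in J)
$$
are all negative at some positive semidefinite matrix.

Let $\mathcal G$ be the set of nonzero positive semidefinite $G$ with $\chi_j(G)\le0$ for all $j\in J$. For $G\in\mathcal G$, join $i$ to $j$ when $G_{ji}\ne0$. The component of any index with $G_{jj}>0$ has the property that defines $J$. By minimality, this graph is connected and all $G_{jj}$ are positive. Consequently
$$
\mathcal E(G):=\sum_{i,j\in J}W_{ji},\qquad W_{ji}:=\frac{G_{ji}^2}{G_{jj}G_{ii}},
$$
is continuous on $\mathcal G$. It is homogeneous of degree zero, so it attains its minimum at some $G\in\mathcal G$.

The derivative $\mathcal E'(G)$ is nonnegative on the convex cone $\mathcal G$. Since the constraints $\chi_j\le0$ are strictly feasible, there are Lagrange multipliers $\alpha_j\ge0$ such that
$$
\mathcal E'(G)H+\sum_{j\in J}\alpha_j\chi_j(H)\ge0
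$$
for every positive semidefinite $H$. Take $H_{ji}=G_{ji}z_jz_i$ with $z\in\R^J$, and let $R$ and $n$ be given by \eqref{schur}. The inequality becomes
\begin{equation}\label{kkt}
\sum_{j\in J}\alpha_jz_j\big((Rz)_j+sG_{jj}z_j\big)\ge\sum_{i,j\in J}W_{ji}(z_j-z_i)^2.
\end{equation}
Coordinate vectors $z$ show that every $\alpha_j$ is positive. The choice $z=(1,\dots,1)$ then shows that every $\chi_j(G)$ vanishes, that is, $q_j=-sG_{jj}<0$.

The left side of \eqref{kkt} is thus $\sum_j\alpha_jn_jz_j(Lz)_j$. Applying \eqref{kkt} to the real and imaginary parts of an eigenvector of $L$, we see that the eigenvalue has positive real part unless the eigenvector is constant. Also, $e^{-tL}$ is bounded for $t\ge0$ by \eqref{kkt}, so there is no Jordan block at $0$. This direction is negative and stable on $J$.

\medskip
{\it Step 2.} Suppose we have such a direction supported on a proper subset $J$, with matrix $L$. By connectedness there are $j\notin J$, $i\in J$, a point $x$, and unit vectors $\xi_j,\xi_i$ with
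$$
\xi_j\cdot D_{x_i}F_j(x)\xi_i=-c<0.
$$
Append a market with base point $x$ in which $r_i=\tau\xi_i$, $r_j=\tau^2\xi_j$, and the other entries vanish. Then $n_j=\tau^4$ and $q_j=-c\tau^3+O(\tau^4)$. For small $\tau>0$, the new direction is negative on $J\cup\{j\}$.

Row $j$ of the new matrix $L_\tau$ has the entry $c/\tau$ in column $j$, the entry $-c/\tau$ in column $i$, and zeros elsewhere. The other rows converge to those of $L$, extended by zero. It follows that
$$
\tau\det(L_\tau-\zeta I)\to c\det(L-\zeta I)\qquad(\tau\to0),
$$
locally uniformly in $\zeta\in\mathbb C$. So $|J|$ eigenvalues of $L_\tau$ converge to those of $L$. The one near $0$ is exactly $0$, since $L_\tau$ annihilates constants. Comparing traces, the remaining eigenvalue is $c/\tau+O(1)$. The new direction is therefore stable for small $\tau$, and we conclude by induction.
\end{proof}

\end{document}
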